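# Discovering Causes from Markov Blankets Alone: How Many Intervention Experiments Are Needed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how many intervention experiments are needed to find the causes of all $M$ variables of a causal Bayesian network when only Markov blankets (MBs) are extracted from each dataset. The obstacle is that a single unmanipulated common child hides whether two variables are adjacent. We prove that, even with at most two parents per variable, (a) experiments fixed in advance must number at least $M/3$, and (b) for adaptively chosen experiments there is a sharp threshold at $\ln M/\ln\ln M$. A deterministic polynomial-time algorithm finds the whole network with $(1+o(1))\ln M/\ln\ln M$ experiments, for any fixed bound on the number of parents. With $(1-\varepsilon)\ln M/\ln\ln M$ experiments, every randomized method fails in the worst case with probability tending to one, even if it knows the causal order. If MBs may also be computed after dropping any $k$ variables, the optimal number is of order $\ln M/\ln((k+1)\ln M)$. We also determine what MBs can reveal when the manipulated variables are unknown.

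## 1 Introduction

In a causal directed acyclic graph (DAG), the Markov blanket of a variable $T$ collects three kinds of variables: the parents of $T$, its children, and the other parents of those children (its spouses). An MB can be found with linearly many independence tests, but it does not say which of its members are causes.

Yu, Liu and Li (2018) observed that interventions can supply this information. Manipulating a child of $T$ deletes the edges into that child, so the MB of $T$ shrinks towards its parents. They proposed to find causes by intersecting the MBs obtained from several interventional datasets, and left the use of this idea for global structure discovery to future work.

However, a spouse can be hard to remove. For example, let $T$ and $X$ be nonadjacent, with two common children $C_1$ and $C_2$. Manipulate $C_1$ in one experiment and $C_2$ in another. The two MBs of $T$ are $\{X,C_2\}$ and $\{X,C_1\}$, and their intersection contains $X$, which is not a cause of $T$. The intersection theorem in Section 4.1 of Yu et al. overlooks this case. No other way of combining these MBs would help, because adding the edge $X\to T$ changes no MB in either dataset. We say that the common children *mask* the pair.

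Masking can be nested, since the edges into a masking child may be masked in turn. This raises three questions:

- What can MBs reveal when the manipulated variables are unknown?
- How many experiments are needed before MBs reveal the causes of every variable?
- How far beyond MBs must the analysis of each dataset go to reduce that number?

Our contributions are as follows, for DAGs with $M$ variables and at most $d$ parents per variable.

- We show that with unknown manipulations, MBs can determine the families of the DAG (the sets formed by a variable and its parents) and nothing more.
- We prove that for every fixed $d\ge2$, the optimal number of adaptive experiments is $(1+o(1))\ln M/\ln\ln M$. This is our main result (Theorem 14). Without adaptivity the number is linear in $M$.
- We prove that if up to $k$ variables may be dropped before an MB is computed, the optimal number for fixed $d\ge2$ is $\Theta(\ln M/\ln((k+1)\ln M))$. It is therefore bounded exactly when $k=M^{\Omega(1)}$.

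Section 2 discusses earlier work and Section 3 defines the problem. Section 4 analyzes what MBs can reveal and proves the lower bounds. Section 5 gives the matching algorithms, and Section 6 concludes.

## 2 Related work

The first group of related methods learns a DAG from observational data by starting with MBs (Margaritis and Thrun, 1999; Pellet and Elisseeff, 2008; Mokhtarian et al., 2021). These methods remove spouses by further tests, whose number is exponential in a degree parameter.

The second group handles unknown manipulations. Yu et al. (2018) is the closest work, and the idea of finding causes through MBs across experiments is theirs. He and Geng (2016) merge the skeletons and v-structures of the datasets. Peters et al. (2016) and Squires et al. (2020) use the invariance of conditional distributions.

The third group counts experiments. When all independence relations are available, $\lfloor\log_2M\rfloor+1$ experiments suffice (Eberhardt et al., 2005). Hauser and Bühlmann (2014) use graph colouring to choose experiments after seeing observational data. Their result gives $1+\lceil\log_2(d+1)\rceil$ experiments in total, which is three for $d=2$. Choo and Shiragur (2023) study limited adaptivity. Other authors restrict the information taken from the data, to tests with small conditioning sets (Kocaoglu, 2023) or to changes in marginal distributions (Mazaheri et al., 2026). MBs correspond to the tests with the largest conditioning sets.

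Finally, our problem is a form of graph reconstruction from subset queries, which has been studied for other oracles (Konrad et al., 2024; Black et al., 2025; Harviainen and Parviainen, 2025). Our algorithm borrows from Barenboim and Elkin (2010) the idea of peeling low-degree vertices and balancing the number of layers against the number of colours. Section 4.1 uses the isolation argument of group testing (Kautz and Singleton, 1964) and the causal ordering of Simon (1953).

In summary, the known experiment counts rely on information that MBs do not contain. To our knowledge, the count for MBs has not been studied before.

## 3 Notations and Problem Definition

Table 1 lists the main notations.

**Table 1: Notations**

| Notation | Meaning |
|---|---|
| $G$, $V$, $M$ | the causal DAG, its variables, and their number |
| $\mathcal G(M,d)$ | the DAGs on $V$ with at most $d$ parents per variable |
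| $pa(T)$, $ch(T)$ | the parents and the children of $T$ in $G$ |
| $fa(T)$ | the family $\{T\}\cup pa(T)$ |
| $n$ | the number of experiments |
| $F$ | the *free* (unmanipulated) variables of an experiment |
| $h_m$ | $1+1/2+\dots+1/m$, with $h_0=0$ |
| $\Lambda_k$ | $\ln M/\ln((k+1)\ln M)$, so that $\Lambda_0=\ln M/\ln\ln M$ |

**Definition 1 (Experiment).** The experiment with free set $F$ randomizes the variables outside $F$ independently. Its post-intervention DAG $G_F$ keeps exactly the edges of $G$ that point into $F$. The MB of $T$ in $G_F$ is

$$MB_F(T)=\bigcup\{fa(X): X\in F,\ T\in fa(X)\}\setminus\{T\}.\tag{1}$$

We assume causal sufficiency, reliable independence tests, and that the distribution of each experiment is faithful to $G_F$. For every DAG, generic parameters make all $2^M$ experiments faithful (Meek, 1995).

**Lemma 2.** Let $G\in\mathcal G(M,d)$, and let $T\in F$ have $c$ children in $F$. Then $pa(T)\subseteq MB_F(T)$ and $|MB_F(T)|\le(c+1)d$. If $c=0$, then $MB_F(T)=pa(T)$.

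**Proof:** The union in (1) consists of $fa(T)$ and the families of the $c$ children. Each has at most $d$ members other than $T$. □

**Definition 3 (Report).** For $0\le k\le M-2$, the *$k$-report* of an experiment lists the outcomes of all tests

$$X\perp\!\!\!\perp Y\mid V\setminus(W\cup\{X,Y\}),\qquad W\subseteq V\setminus\{X,Y\},\quad |W|\le k .$$

The $0$-report, or simply the *report*, is equivalent to the list of all sets $MB_F(T)$. The $k$-report gives all MBs in every dataset obtained by dropping at most $k$ variables.

The *moral graph* of a DAG joins two variables when they lie in a common family. The *ancestral closure* of a set consists of its members and their ancestors.

**Lemma 4 (Lauritzen et al., 1990).** In a DAG, $S$ d-separates $X$ and $Y$ if and only if $S$ separates them in the moral graph of the subgraph induced by the ancestral closure of $S\cup\{X,Y\}$.

**Lemma 5 (Masking).** Let $F'\subseteq F$. Suppose that for every $X\in F\setminus F'$, any two members of $fa(X)$ have more than $k$ common children in $F'$. Then $F$ and $F'$ have the same $k$-report.

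**Proof:** Fix $W$ with $|W|\le k$, and let $A$ be the ancestral closure of $V\setminus W$ in $G_{F'}$. For $X\in F\setminus F'$, any two members of $fa(X)$ have a common child in $F'\setminus W$. Hence both lie in $A$ and are joined in the moral graph of $G_{F'}[A]$. Restoring the edges into $F\setminus F'$ therefore changes neither the ancestral closure nor its moral graph. Now apply Lemma 4. □

**Problem Definition.** A *strategy* chooses free sets one at a time, possibly at random, sees the $k$-report of each, and outputs a DAG. Its computation is unrestricted. Let $N_k(M,d)$ be the least $n$ such that some strategy with at most $n$ experiments outputs $G$ with probability at least $2/3$, for every $G\in\mathcal G(M,d)$. We have two tasks:

- Task 1: determine what reports can reveal, and bound $N_k(M,d)$ from below.
- Task 2: design algorithms that attain the lower bounds.

Unless $k$ is mentioned, we take $k=0$.

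## 4 Can we find all causes from MBs alone?

We consider three cases, with increasing control over the experiments.

### 4.1 The manipulated variables are unknown

A *root* is a variable without parents. Let $\mathcal F(G)$ be the set of families of the non-roots. Acyclicity gives

$$X\in fa(Y)\text{ and }Y\in fa(X)\quad\Longrightarrow\quad X=Y.\tag{2}$$

For free sets $F_1,\dots,F_n$, let $\mathcal B(T)$ consist of the sets $MB_{F_i}(T)\cup\{T\}$ with $MB_{F_i}(T)\ne\emptyset$. The experiments *isolate* $T$ if, for each non-root $X\in\{T\}\cup ch(T)$, some $F_i$ meets $\{T\}\cup ch(T)$ exactly in $X$.

**Theorem 6.** (1) If the experiments isolate $T$, the members of $\mathcal F(G)$ containing $T$ are exactly the members of $\mathcal B(T)$ that are not unions of smaller members of $\mathcal B(T)$.

(2) Suppose each variable has at most $c$ children and is free with probability $1/(c+1)$, independently across variables and experiments. If $n\ge e(c+1)\ln((c+1)M/\delta)$, all variables are isolated with probability at least $1-\delta$.

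**Proof:** (1) By Eq. (1), every member of $\mathcal B(T)$ is a union of members of $\mathcal F(G)$ containing $T$. By isolation, each of these families belongs to $\mathcal B(T)$. So a member that is not a family is a union of smaller members. If a family $fa(X)$ were such a union, some family $fa(Y)\subsetneq fa(X)$ would contain $X$, contradicting Eq. (2).

(2) There are at most $(c+1)M$ pairs $(T,X)$ to serve. An experiment serves a given pair with probability at least $\frac1{c+1}(1-\frac1{c+1})^c\ge\frac1{e(c+1)}$. A union bound completes the proof. □

The next theorem shows that the families are all that can be learned in this case.

**Theorem 7.** (1) If $\mathcal F(G)=\mathcal F(G')$, every list of reports that can arise from $G$ can also arise from $G'$. (2) $\mathcal F(G)$ and the set of roots together determine $G$.

**Proof:** (1) By Eq. (2), distinct variables have distinct families. So some permutation of $V$ maps each non-root of $G$ to the non-root of $G'$ with the same family. Applying it to the free sets preserves the reports, by Eq. (1).

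(2) Let $A$ contain the roots and be closed under taking parents; initially $A$ is the set of roots. If $A\ne V$, the earliest variable outside $A$ in a causal order has a family with exactly one member outside $A$. Conversely, a family with exactly one member $X$ outside $A$ must be $fa(X)$, since the families of members of $A$ lie in $A$. We can thus read off $pa(X)$, add $X$ to $A$, and repeat. □

### 4.2 The manipulated variables are known and fixed in advance

By Lemma 2, the $M$ experiments with one free variable each determine any DAG. This design is optimal even for $d=2$.

**Theorem 8.** Let $M\ge3$. A strategy that chooses its $n$ free sets before seeing any report succeeds with probability at most $\frac12+\frac n{2M}$ on some $G\in\mathcal G(M,2)$.

**Proof:** Choose an ordered pair $(X,T)$ uniformly, give every other variable the parents $X$ and $T$, and include the edge $X\to T$ according to a fair coin. By Eq. (1), the coin affects the report of $F$ only if $T\in F\subseteq\{X,T\}$. For fixed $F$, this has probability $1/M$ if $|F|=1$, probability $2/(M(M-1))\le1/M$ if $|F|=2$, and probability zero otherwise. So with probability at least $1-n/M$ no report depends on the coin, and then the success probability is at most $1/2$. □

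### 4.3 The manipulated variables are chosen adaptively

We construct a random DAG with $L$ layers in which one experiment reveals, in total, little more than one layer. This holds however the free set is spread over the layers.

**Theorem 9.** Let $L\ge1$, $b\ge3$ and $k\ge0$ be integers, let $M\ge b^{L+1}$, and put

$$\kappa=(k+1)(L+1)h_{L+1},\qquad \eta=\kappa\left(\frac2b+\frac{4L}{b^2}\right).$$

There is a random DAG in $\mathcal G(M,2)$, with a fixed causal order and a moral graph of treewidth at most $L+2$, with the following property. Every strategy using $n\le L-1$ $k$-reports outputs it with probability at most

$$\frac{2n\eta}{L-n}+2^{-b/2}.$$

**Proof:** *(1) The random DAG.* The variables are two roots $X_0,X_1$ and all strings of length at most $L$ over an alphabet of size $b$. These number at most $b^{L+1}$, and any remaining variables are isolated. The empty string is also a root.

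For a string $u$, let $up(u)$ consist of $X_0$, $X_1$ and the proper prefixes of $u$. An *extension* of $u$ is a string having $u$ as a prefix, possibly $u$ itself. Give $u$ the weight $\mu(u)=b^{-|u|}$. The strings of each length have total weight one. By Kraft's inequality, a prefix-free set has weight at most one.

Each nonempty string $w$ chooses its parents independently, as follows. It draws $\ell\in\{1,\dots,|w|\}$, with probability $2^{-\ell}$ for $\ell<|w|$ and the remaining probability for $\ell=|w|$. Let $u$ be $w$ without its last $\ell$ letters. It then draws $z$ uniformly from $up(u)$ and sets $pa(w)=\{u,z\}$. Since $2\le|up(u)|\le L+1$,

$$\frac{2^{-(|w|-|u|)}}{L+1}\le\Pr[pa(w)=\{u,z\}]\le\frac12\tag{3}$$

for every proper prefix $u$ of $w$ and every $z\in up(u)$.

Listing $X_0,X_1$ and then the strings by length gives a fixed causal order. The moral graph is contained in the graph that joins $X_0$ to $X_1$ and each $u$ to all of $up(u)$. That graph is chordal with largest clique of size $L+3$, which gives the treewidth bound.

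*(2) Disclosing parent sets.* Fix the random choices of the strategy. We describe a helper who discloses parent sets one at a time. Once disclosed, a string stays disclosed. During an experiment with free set $F$, we use the following terms.

- A nonempty string is *pending* if it is free and not yet disclosed.
- A *witness* for $(u,z)$ is a free, disclosed string with parent set $\{u,z\}$.
- A string $u$ is *saturated* if $(u,z)$ has at least $k+1$ witnesses for every $z\in up(u)$.

The helper runs three stages, in the order $j=2,1,0$. In each stage, all strings take a turn in a fixed order. The turn of $u$ in stage $j$ is:

> While $u$ is unsaturated and has a pending extension of length at least $|u|+j$, disclose the first such extension.

Within an experiment, saturated strings stay saturated and the pending set only shrinks. So from the end of stage $j$ onwards,

$$\text{every }u\text{ with a pending extension of length at least }|u|+j\text{ is saturated.}\tag{4}$$

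*(3) The disclosures determine the report.* Suppose $w$ is still pending after stage 0, and $pa(w)=\{u,z\}$ with $z\in up(u)$. By Eq. (4) with $j=0$, both $w$ and $u$ are saturated. Since $u,z\in up(w)$, each of the three pairs in $fa(w)$ has $k+1$ witnesses. By Lemma 5, the $k$-report is unchanged when all pending strings are removed from $F$. It is therefore a function of $F$ and the disclosed parent sets.

By induction, every choice made by the strategy or the helper is a function of the earlier disclosures. Consequently, conditional on the disclosures made up to any moment, the undisclosed parent sets are independent and have their original distributions.

*(4) The cost of one turn.* Let $j\in\{1,2\}$. We claim that, conditional on the past, the expected weight disclosed in the turn of $u$ in stage $j$ is at most

$$\kappa\,(2/b)^j\,\mu(u).\tag{5}$$

We may assume $|u|\le L-1$, as otherwise nothing is disclosed. Split the turn into periods $r=0,\dots,k$. Period $r$ consists of the disclosures made while the least number of witnesses of a pair $(u,z)$, $z\in up(u)$, equals $r$.

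In period $r$, let $m\le L+1$ be the number of these pairs with exactly $r$ witnesses. This number never increases during the period. Suppose the next disclosed string $w$ has length $|u|+\ell$, where $\ell\ge j$. By Eq. (3), the disclosure lowers $m$ by one with probability at least $m2^{-\ell}/(L+1)$, and then $h_m$ drops by $1/m$. So the expected drop of $h_m$ is at least $2^{-\ell}/(L+1)$. On the other hand,

$$\mu(w)=\mu(u)\,b^{-\ell}\le\mu(u)\,(2/b)^j\,2^{-\ell}.$$

Thus the weight of each disclosure is at most $(L+1)(2/b)^j\mu(u)$ times the conditional expected drop of $h_m$. The total drop in a period is at most $h_{L+1}$. Summing over the disclosures and the $k+1$ periods proves Eq. (5).

*(5) The cost of one experiment.* In stage 2, only strings of length below $L$ can cause disclosures, and they have total weight $L$. By Eq. (5), the expected weight disclosed is at most $4\kappa L/b^2$.

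At the start of stage 1, let $Q$ be the set of unsaturated strings with a pending proper extension. Only members of $Q$ cause disclosures in this stage. If $u$ is a proper prefix of a member of $Q$, then $u$ has a pending extension of length at least $|u|+2$, so $u$ is saturated by Eq. (4). Hence $Q$ is prefix-free. By Eq. (5), the expected weight disclosed is at most $2\kappa/b$.

At the start of stage 0, an unsaturated string has no pending proper extension, by Eq. (4). In its turn it can disclose only itself. The strings disclosed in this stage were therefore all unsaturated and pending at its start, so they form a prefix-free set. Their weight is at most one.

*(6) Conclusion.* Let $\xi$ be the weight disclosed in stages 2 and 1 over all experiments. Then $\mathbb E\,\xi\le n\eta$, and the total disclosed weight is at most $n+\xi$. By Markov's inequality,

$$\Pr[\xi\ge(L-n)/2]\le\frac{2n\eta}{L-n}.$$

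The nonempty strings have total weight $L$. Outside this event, the undisclosed ones have weight more than $(L-n)/2\ge1/2$. Each has weight at most $1/b$, so at least $b/2$ of them remain. Given the disclosures, the output is fixed. By part (3) and Eq. (3), it matches all the remaining parent sets with probability at most $2^{-b/2}$. □

**Corollary 10.** Fix $\varepsilon\in(0,1)$. A strategy using $n\le(1-\varepsilon)\Lambda_k-2$ $k$-reports has worst-case success probability $o(1)$ on $\mathcal G(M,2)$ as $M\to\infty$, uniformly in $k$. This holds even if it is given a causal order.

**Proof:** Take $b=\lceil(k+1)\ln M\ln\ln M\rceil$ and $L=\lfloor\ln M/\ln b\rfloor-1$, so that $b^{L+1}\le M$. Uniformly in $k$, we have $\ln M/\ln b=(1-o(1))\Lambda_k$. For large $M$, this gives $L-n>\varepsilon\Lambda_k/2$. Hence $n\le L-1$ and $2n/(L-n)\le4/\varepsilon$.

Also $L+1\le\ln M/\ln\ln M$, $h_{L+1}\le2\ln\ln M$ and $L\le b$. Thus $\eta\le6\kappa/b\le12/\ln\ln M$. By Theorem 9, the success probability is at most $48/(\varepsilon\ln\ln M)+2^{-b/2}$. □

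For large $d$ there is a second, simpler obstruction.

**Theorem 11.** If $1\le d<M$, then $N_0(M,d)\ge d/3$.

**Proof:** Let $G^0$ be the complete DAG on $V_0,\dots,V_d$ in this order, with all other variables isolated. Let $G^j$ be $G^0$ without the edge $V_{j-1}\to V_j$. By Eq. (1), their reports differ only if $V_j$ is the last free variable among $V_0,\dots,V_d$. With its random choices fixed, a strategy with $n$ experiments therefore gives the same output on $G^0$ and $G^j$ for at least $d-n$ values of $j$. Choose $j$ uniformly, and choose between $G^0$ and $G^j$ by a fair coin. The success probability is at most $\frac12+\frac n{2d}$. □

### 4.4 Discussion

Table 2 collects the results of this section.

**Table 2: What MBs reveal, and at what cost**

| Manipulated variables | What can be found | Number of experiments |
|---|---|---|
| unknown | the families (Theorems 6 and 7) | $O((c+1)\ln M)$ with at most $c$ children per variable |
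| known, fixed in advance | the DAG | $M$ for certainty, and at least $M/3$ for probability $2/3$ (Theorem 8) |
| chosen adaptively | the DAG | at least $(1-o(1))\ln M/\ln\ln M$ (Corollary 10) |

The difficulty lies in finding the adjacencies. If the skeleton were known, it could be properly coloured with $d+1$ colours, and by Lemma 2 one experiment per colour would reveal all causes. The algorithms below look for a sparse graph that contains the skeleton.

## 5 The SCMB algorithm

In this section we propose SCMB, which **S**creens and **C**olours using **M**arkov **B**lankets. We begin with a baseline that only colours.

### 5.1 The baseline algorithm

**Algorithm 1: The baseline algorithm**

1. Run the experiment $F=V$. Its report is the moral graph of $G$.
2. Properly colour this graph.
3. For each colour class $F$, run the experiment $F$ and output $pa(T)=MB_F(T)$ for all $T\in F$.

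Here and below, we colour by repeatedly removing a vertex of least degree and then colouring greedily in reverse order. If every subgraph has a vertex of degree at most $q$, this uses at most $q+1$ colours.

**Theorem 12.** Algorithm 1 is correct, and uses at most $\tau+2$ experiments if the moral graph has treewidth at most $\tau$. For $\tau\ge3$, any strategy that succeeds with probability $2/3$ on all such DAGs, of every size, needs at least $\tau-2$ experiments. This holds even for $d=2$.

**Proof:** No variable has a child of its own colour, so Lemma 2 gives correctness. Every subgraph of a graph of treewidth at most $\tau$ has a vertex of degree at most $\tau$, so at most $\tau+1$ colours are used. For the lower bound, apply Theorem 9 with $k=0$, $L=\tau-2$ and $b\to\infty$. □

For $d=1$ the moral graph is a forest, and three experiments suffice. For $d=2$, giving each pair among $m$ variables its own common child creates a clique of size $m$. The baseline can therefore use about $\sqrt{2M}$ experiments.

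### 5.2 The proposed SCMB algorithm

#### 5.2.1 Overview of SCMB

A free variable has a large MB only if it has many free children, and few variables can have many children. SCMB keeps each small MB as a list of candidate parents and manipulates its owner in all later screening experiments. This shrinks the remaining MBs. At the end, one colouring resolves all the candidate lists together.

**Algorithm 2: The SCMB algorithm**

*Input:* $d$, and positive integers $a,s$ with $\beta=as/d\ge2$.

1. Set $U=V$.
2. While $U\ne\emptyset$, make the following *pass*.
   - (a) Assign the members of $U$ independently and uniformly to $a$ groups.
   - (b) For each group $F$, run the experiment $F$. For each $T\in F$ with $|MB_F(T)|\le sd$, set $cand(T)=MB_F(T)$ and remove $T$ from $U$.
3. Form the graph $\Gamma$ joining each $T$ to all of $cand(T)$, and properly colour it.
4. For each colour class $F$, run the experiment $F$ and output $pa(T)=MB_F(T)$ for all $T\in F$.

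With $a=1$ the algorithm is deterministic.

#### 5.2.2 Tracing the SCMB algorithm

Take a chain $A_1\to\dots\to A_{100}$ and give each pair $A_i,A_j$ a common child $C_{ij}$. The baseline uses at least 101 experiments. Run SCMB with $d=2$, $a=1$ and $s=4$.

- In the first pass all variables are free. Each $C_{ij}$ has the MB $\{A_i,A_j\}$ and leaves $U$. Each $A_i$ has an MB of size 198 and stays.
- In the second pass only the $A_i$ are free. Their MBs consist of their neighbours in the chain, so all leave $U$.
- Now $\Gamma$ is the skeleton and receives three colours. All causes are found after five experiments in total.

### 5.3 Discussion

We now prove that SCMB is correct and that it meets the lower bound of Section 4.3.

**Theorem 13.** For every $G\in\mathcal G(M,d)$, Algorithm 2 outputs $G$. Its expected number of experiments is at most

$$a(\log_\beta M+3)+2sd+1.$$

**Proof:** (1) By Lemma 2, $pa(T)\subseteq cand(T)$, so $\Gamma$ contains the skeleton. Hence no variable has a child of its own colour, and Step 4 is correct by Lemma 2. Any $m$ vertices span at most $msd$ edges of $\Gamma$. So every subgraph has a vertex of degree at most $2sd$, and at most $2sd+1$ colours are used.

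(2) Let $U_j$ be the set $U$ after $j$ passes. By Lemma 2, a variable that survives a pass has at least $s$ children in its own group. At most $d|U_j|$ edges of $G$ have both ends in $U_j$, and each falls inside a group with probability $1/a$. Therefore $\mathbb E[\,|U_{j+1}|\mid U_j]\le|U_j|/\beta$. The expected number of passes is

$$\sum_{j\ge0}\Pr[U_j\ne\emptyset]\le\sum_{j\ge0}\min\{1,M\beta^{-j}\}\le\log_\beta M+3.\tag{6}$$

Each pass uses at most $a$ experiments. □

**Theorem 14.** (1) If $2\le d\le(\ln M)^{o(1)}$, and in particular for fixed $d\ge2$,

$$N_0(M,d)=(1+o(1))\frac{\ln M}{\ln\ln M}.$$

The upper bound is attained by a deterministic algorithm. For fixed $\varepsilon>0$, any strategy with at most $(1-\varepsilon)\ln M/\ln\ln M$ experiments has worst-case success probability $o(1)$.

(2) If $2\le d\le(\ln M)^\alpha$ for a fixed $\alpha<1/2$, then $N_0(M,d)=\Theta(\ln M/\ln\ln M)$.

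(3) For all $2\le d<M$, $N_0(M,d)$ is $\Omega(d+\ln M/\ln\ln M)$ and $O(d\sqrt{\ln M}+\ln M)$.

**Proof:** The lower bounds follow from Corollary 10 and Theorem 11, since $\mathcal G(M,2)\subseteq\mathcal G(M,d)$.

For (1) and (2), take $a=1$ and $s=\lceil\ln M/(d(\ln\ln M)^2)\rceil$. Then $2sd+1=o(\Lambda_0)$ and

$$\ln\beta\ge\ln\ln M-2\ln d-2\ln\ln\ln M.$$

Theorem 13 gives at most $(1+o(1))\Lambda_0$ experiments in case (1), and at most $(\frac1{1-2\alpha}+o(1))\Lambda_0$ in case (2).

For (3), take $s=\lceil\sqrt{\ln M}\rceil$ and $a=\lceil2d/s\rceil$. Stop the algorithm if it would exceed three times the bound of Theorem 13. By Markov's inequality, this happens with probability at most $1/3$. □

A change to the screening step gives the optimal order for every $k$. The result connects Theorem 14, where $k=0$, to the constant bound of Hauser and Bühlmann (2014), where $k=M-2$.

**Theorem 15.** For fixed $d\ge2$, uniformly over $0\le k\le M-2$,

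$$N_k(M,d)=\Theta\left(\frac{\ln M}{\ln((k+1)\ln M)}\right).$$

**Proof:** At least one experiment is needed. So Corollary 10 gives $N_k(M,d)\ge\max\{1,\Lambda_k/2-2\}\ge\Lambda_k/6$ for large $M$. We now prove the upper bound.

*(1) The modified algorithm.* Take $a=2d$ and $t=\max\{8d^2,\lceil\Lambda_k\rceil\}$. For a group $F$, let $H_F$ be the graph on $V$ joining two variables if every test of that pair in the $k$-report finds them dependent. By faithfulness, it contains all edges of $G_F$. Call its other edges *false*. In Step 2(b), replace the screening rule by the following:

> While some $T\in F$ remaining in $H_F$ has at most $t$ remaining neighbours, let $cand(T)$ be those neighbours, and delete $T$ from $H_F$ and from $U$.

Consider an edge $X\to T$ and the experiment in which $T$ leaves $U$. If $X$ is still in $H_F$ at that moment, then $X\in cand(T)$. Otherwise $X$ was deleted earlier from the same graph, and $T\in cand(X)$. So $\Gamma$ contains the skeleton. As in Theorem 13, the output is correct and at most $2t+1$ colours are used.

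*(2) Counting false edges.* For $Z\in F$, let $de(Z)$ consist of $Z$ and its descendants in $G_F$. For a false edge $XY$, let $W$ be the union of the sets $de(Z)$ over the common children $Z$ of $X$ and $Y$ in $G_F$.

The set $V\setminus W$ contains $X$ and $Y$ and is its own ancestral closure. Its moral graph does not join $X$ and $Y$. By Lemma 4, dropping $W$ makes them independent given the remaining variables, so $|W|\ge k+1$. Each $Z$ is a common child of at most $\binom d2$ pairs. Hence the total number $f$ of false edges in a pass starting from $U$ satisfies

$$f\le\frac{\binom d2}{k+1}\sum_{Z\in U}|de(Z)|.$$

The sum is at most the number of directed paths, of any length $\ell\ge0$, that lie inside one group. There are at most $d^\ell|U|$ paths of length $\ell$ in $U$, and each lies inside one group with probability $(2d)^{-\ell}$. So the sum has expectation at most $2|U|$, and $\mathbb Ef\le d^2|U|/(k+1)$.

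*(3) Counting survivors.* Let $U'$ be the set that survives the pass. Each survivor has more than $t$ remaining edges in the graph of its group. A remaining edge that is not false points into a survivor of that group, so there are at most $d|U'|$ such edges in total. Thus $t|U'|\le2(d|U'|+f)$. Since $t\ge4d$, we obtain $|U'|\le4f/t$.

Eq. (6) now applies with $\beta=t(k+1)/(4d^2)\ge2$. For large $M$ we also have $\beta\ge\sqrt{(k+1)\ln M}$. If $k+1\ge\ln M$, this follows from $\beta\ge k+1$. Otherwise it follows from $t\ge\ln M/(2\ln\ln M)$.

The expected number of experiments is therefore at most $2d(2\Lambda_k+3)+2t+1$. This is $O(\Lambda_k)$, because $\Lambda_k\ge1/2$. Markov's inequality completes the proof. □

### 5.4 Complexity of SCMB and the baseline algorithm

Algorithms 1 and 2 use only the MBs of free variables, and each MB can be found with $M-1$ tests. The baseline computes $2M$ MBs. SCMB computes $M+\sum_j|U_j|$ MBs, which is at most $3M$ in expectation since $\beta\ge2$. It therefore performs at most $3M^2$ independence tests in expectation, whatever the value of $d$. The remaining computation takes polynomial time.

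## 6 Conclusion and future work

We have determined the number of experiments needed to discover causes from MBs alone. With at most two parents per variable, three experiments suffice when all independence relations are used. With MBs, the number is $(1+o(1))\ln M/\ln\ln M$ for adaptive experiments and linear in $M$ for experiments fixed in advance.

The results assume reliable tests, and we have not studied sample sizes or run simulations. SCMB also manipulates many variables at once. This is unavoidable in the worst case, since the two DAGs in the proof of Theorem 8 have the same report unless at least $M-2$ variables are manipulated.

Two questions remain open. When $d$ is near or above $\sqrt{\ln M}$, the bounds in Theorem 14(3) differ by a factor of up to $O(\sqrt{\ln M})$. We also do not know the optimal number of experiments when they must be run in a fixed number of batches greater than one.
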